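\documentclass[a4paper,11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Ans}{\mathrm{Ans}}
\newcommand{\Aut}{\mathsf{Aut}}
\newcommand{\cpAns}{\mathsf{cpAns}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\ew}{\mathsf{ew}}
\newcommand{\sew}{\mathsf{sew}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The Weisfeiler--Leman Dimension of Conjunctive Queries\\ by Inclusion--Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weisfeiler--Leman (WL) dimension of a conjunctive query on graphs is the least $k\geq 0$ such that any two $k$-WL-equivalent graphs have equally many answers to it. G\"obel, Goldberg and Roth (PODS 2024) proved that, for connected queries with a free variable, this dimension equals the semantic extension width. Most of their proof goes into the lower bound, for which they describe and compare the answers of the query in two Cai--F\"urer--Immerman (CFI) graphs.

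We give a short proof that never determines these answers. Let $F$ consist of copies of a counting minimal query, glued along the free variables. We show that, for every $F$-coloured graph $G$, an alternating sum of answer counts, taken over graphs obtained from $G$ by doubling and deleting colour classes, is non-zero exactly when $F$ has a colour-prescribed homomorphism to $G$. The lower bound then follows from the basic properties of CFI graphs, which we also prove. The only non-elementary result used is the treewidth duality theorem. The same argument covers disconnected queries and queries without free variables.
\end{abstract}

\section{Introduction}

The $k$-dimensional Weisfeiler--Leman (WL) algorithm~\cite{WL68,CFI92} tries to tell two graphs apart by refining a colouring of their $k$-tuples of vertices. It measures the power of counting logics~\cite{CFI92} and of graph neural networks~\cite{Morris19}. By the work of Dvo\v{r}\'ak~\cite{Dvorak10} and of Dell, Grohe and Rattan~\cite{DGR18}, it fails on two graphs precisely when they receive equally many homomorphisms from each graph of treewidth at most~$k$.

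The \emph{WL-dimension} of a graph parameter is the least $k$ for which such a failure forces the parameter to take the same value on both graphs. Neuen~\cite{Neuen23}, building on Roberson~\cite{Roberson22}, showed that counting homomorphisms from a graph $H$ has WL-dimension $\tw(H)$. G\"obel, Goldberg and Roth~\cite{GGR24} extended this to counting answers to conjunctive queries. Existential quantifiers make their proof considerably longer than Neuen's. Our purpose is to show that one application of inclusion--exclusion can replace its hardest part.

\subsection{Conjunctive Queries and Semantic Extension Width}\label{sec:intro-cq}

We use the notation of~\cite{GGR24}. A \emph{conjunctive query} $(H,X)$ consists of a non-empty graph $H$ and a set $X\subseteq V(H)$ of \emph{free} variables. The variables in $Y=V(H)\setminus X$ are \emph{quantified}. The \emph{answers} in a graph $G$ form the set
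\[ \Ans((H,X),G)=\{h|_X \mid h\in\Hom(H,G)\}, \]
and the WL-dimension of $(H,X)$ is that of $G\mapsto|\Ans((H,X),G)|$. Two queries are \emph{counting equivalent} if they have equally many answers in every graph.

To obtain $\Gamma(H,X)$ from $H$, turn the neighbourhood in $X$ of each component of $H[Y]$ into a clique. The \emph{extension width} is $\ew(H,X)=\tw(\Gamma(H,X))$. Its minimum over all queries that are counting equivalent to $(H,X)$ is the \emph{semantic extension width} $\sew(H,X)$.

\subsection{Our Contributions}

We give a new proof of the following theorem.

\begin{theorem}\label{thm:main}
Every conjunctive query $(H,X)$ on graphs has WL-dimension $\sew(H,X)$.
\end{theorem}

For connected $H$ and non-empty $X$ this is the main result of~\cite[Theorem~1]{GGR24}. Extensions to disconnected queries and to $X=\emptyset$ are announced there, with the proofs deferred. Our proof treats all cases together. We allow the dimension to be $0$, so that the one-vertex query is no exception; if dimensions are required to be positive, the value is $\max\{1,\sew(H,X)\}$.

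\paragraph*{The idea}
Glue $\ell$ copies of $H$ along $X$ to obtain a graph $F$. For $\ell>|X|$ it has treewidth $\ew(H,X)$. Let $G$ be a graph coloured by the vertices of $F$, and consider an assignment of the free variables that respects the colours. It extends to $H$, respecting the colours, if each component of $H[Y]$ can be placed over \emph{some} copy of that component. It extends to $F$ if each component can be placed over \emph{every} copy. Inclusion--exclusion over the copies expresses ``every'' in terms of ``some''. Consequently, for a minimal query, answer counts reveal whether $F$ has a colour-prescribed homomorphism to $G$. This is exactly the property in which the two CFI graphs of $F$ differ.

\paragraph*{Relation to earlier work}
The only earlier proof known to us is that of~\cite{GGR24}, and we retain its outline. The graph $F$, the interpolation for the upper bound, and the use of CFI graphs of $F$ with cloned colour classes all come from there. Isolating colourful answers of a minimal query by cloning goes back to Chen and Mengel~\cite{CM15} and to Dell, Roth and Wellnitz~\cite{DRW19}. Inclusion--exclusion over colour classes is itself a standard tool in parameterised counting. Our proof differs from~\cite{GGR24} in three places.
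\begin{itemize}
\item[(I)] The core of~\cite[Section~4.4]{GGR24} characterises the colour-prescribed answers in CFI graphs by parity conditions, proves these necessary and sufficient, partitions the answers into classes, and compares the classes by bijections along paths and by a further parity count. All of this is replaced by Lemma~\ref{lem:ie}, an identity that holds in every $F$-coloured graph. This is our main contribution.
\item[(II)] The WL-equivalence of the cloned CFI graphs is deduced in~\cite{GGR24} from theorems of Neuen and of Roberson. We prove it directly, by writing down one solution of Roberson's linear system~\cite{Roberson22}. The idea of moving the twist along the escape route of a robber is that of Dawar and Richerby~\cite{DR07} and Neuen~\cite{Neuen23}. We apply it along a tree decomposition, so no pebble game is needed.
\item[(III)] We bound the treewidth of $F$ from below by exhibiting $\Gamma(H,X)$ as a minor, in place of a separator argument.
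\end{itemize}

\subsection{Discussion and Outlook}

No lemma of~\cite{GGR24} is assumed below. We rely only on two elementary facts about treewidth and on the duality theorem of Seymour and Thomas~\cite{ST93}, which already underlies Neuen's theorem. The price of the shortcut is that we learn less about the CFI graphs: we show that one of finitely many explicit pairs of graphs is separated by the query, but not which of its two members has more answers. We consider graphs only. For a WL algorithm on structures of higher arity, see~\cite{ACGLRS26}.

\subsection{Organisation of the Paper}

Section~\ref{sec:prelims} collects the definitions and two short lemmas. The upper and lower bounds occupy Sections~\ref{sec:upper} and~\ref{sec:lower}, and Section~\ref{sec:main} combines them.

\section{Preliminaries}\label{sec:prelims}

Graphs are finite, simple and undirected. We write $E(v)$ for the set of edges at a vertex $v$, $\sd$ for symmetric difference, and $[\ell]$ for $\{1,\dots,\ell\}$.

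\subsection{Conjunctive Queries}

A query $(H,X)$ is \emph{counting minimal} if it is not counting equivalent to any query whose graph is a proper subgraph of $H$. Each equivalence class contains such a query: take one with the fewest vertices plus edges. The next lemma is known~\cite{DRW19}.

\begin{lemma}\label{lem:minimal}
If $(H,X)$ is counting minimal, then every $\alpha\in\Hom(H,H)$ with $\alpha(X)=X$ is an automorphism.
\end{lemma}
\begin{proof}
Since $\alpha$ permutes $X$, some positive power $\beta$ of $\alpha$ fixes $X$ pointwise. Let $H'$ be the subgraph induced by the image of $\beta$. The queries $(H,X)$ and $(H',X)$ have the same answers in every graph: restrict to $H'$ in one direction, and compose with $\beta$ in the other. So $H'=H$. Hence $\alpha$ is bijective, and a bijective endomorphism of a finite graph is an automorphism.
\end{proof}

\subsection{Treewidth}

A \emph{tree decomposition} of a graph is a tree $T$ with a set $B_t$ of vertices, called a \emph{bag}, at each node $t$. Each edge must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. The \emph{treewidth} is the least $k$ for which there is a tree decomposition with bags of size at most $k+1$.

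We use two elementary facts (see~\cite[Chapter~12]{Diestel}). Taking minors does not increase treewidth. Moreover, gluing two graphs of treewidth at most $k$ along a possibly empty clique gives a graph of treewidth at most $k$, because a clique always lies in a bag.

A \emph{bramble} of a graph $F$ is a family of non-empty vertex sets such that $F[R\cup R']$ is connected for all members $R,R'$, including $R=R'$.

\begin{theorem}[Seymour and Thomas~\cite{ST93}; see also~\cite{BD02}]\label{thm:duality}
If $\tw(F)>k\geq0$, then $F$ has a bramble such that every set of at most $k+1$ vertices is disjoint from one of its members.
\end{theorem}

\subsection{The $\ell$-copy of a Query}

Given $(H,X)$, let $C_1,\dots,C_m$ be the vertex sets of the components of $H[Y]$, where $m=0$ is allowed.

\begin{definition}[$F_\ell$ and $\gamma$, \cite{GGR24}]
For $\ell\geq1$, the graph $F_\ell=F_\ell(H,X)$ is the union of $\ell$ copies of $H$ that share $H[X]$ and are otherwise disjoint. The $j$th copy of $y\in Y$ is called $(y,j)$, and $C_i^j=C_i\times\{j\}$. The homomorphism $\gamma\colon F_\ell\to H$ fixes $X$ and sends $(y,j)$ to $y$.
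\end{definition}

\begin{lemma}\label{lem:width}
For all $\ell\geq1$ we have $\tw(F_\ell)\leq\ew(H,X)$, with equality if $\ell>|X|$.
\end{lemma}
\begin{proof}
Let $\Gamma=\Gamma(H,X)$, and let $N_i\subseteq X$ be the neighbourhood of $C_i$, which is a clique of $\Gamma$. Starting from $\Gamma[X]$, glue on $\ell$ copies of $\Gamma[C_i\cup N_i]$ along $N_i$, for each $i$. The result contains $F_\ell$ and has treewidth at most $\tw(\Gamma)$.

Now let $X=\{x_1,\dots,x_n\}$ and $\ell>n$. For all $i\in[m]$ and $j\in[n]$ with $x_j\in N_i$, contract $C_i^j$ into $x_j$. This makes every $N_i$ a clique and leaves the $\ell$th copy of $H$ intact. So $\Gamma$ is a minor of $F_\ell$.
\end{proof}

\subsection{Weisfeiler--Leman Equivalence and Dimension}

As in~\cite{GGR24}, we take the characterisation of~\cite{Dvorak10,DGR18} as the definition.

\begin{definition}[WL-equivalence and WL-dimension]
For $k\geq0$, write $G\cong_k G'$ if $|\Hom(K,G)|=|\Hom(K,G')|$ whenever $\tw(K)\leq k$. The \emph{WL-dimension} of a graph parameter $f$ is the least $k\geq 0$ such that $G\cong_k G'$ implies $f(G)=f(G')$, or $\infty$ if there is none.
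\end{definition}

\section{The Upper Bound}\label{sec:upper}

This direction is the interpolation argument of~\cite{GGR24}, with the polynomial made explicit.

\begin{theorem}\label{thm:upper}
Every conjunctive query $(H,X)$ has WL-dimension at most $\ew(H,X)$.
\end{theorem}
\begin{proof}
For $a\colon X\to V(G)$, let $e_G(a)$ count the homomorphisms from $H$ to $G$ that extend $a$. Then $|\Hom(F_\ell,G)|=\sum_a e_G(a)^\ell$ for all $\ell\geq1$.

Let $k=\ew(H,X)$ and $G\cong_k G'$, and let $N\geq 1$ bound all values of $e_G$ and $e_{G'}$. The polynomial $p(t)=1-\prod_{r=1}^N(1-t/r)=\sum_{\ell=1}^N p_\ell t^\ell$ is $0$ at $0$ and is $1$ on $[N]$. Thus
\[ |\Ans((H,X),G)|=\sum_a p(e_G(a))=\sum_{\ell=1}^N p_\ell\,|\Hom(F_\ell,G)|, \]
and likewise for $G'$. The right-hand sides agree, since $\tw(F_\ell)\leq k$ by Lemma~\ref{lem:width}.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

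In this section we prove the converse for minimal queries.

\begin{theorem}\label{thm:lower}
Every counting minimal conjunctive query $(H,X)$ has WL-dimension at least $\ew(H,X)$.
\end{theorem}

An \emph{$F$-coloured graph} is a graph $G$ with a homomorphism $c\colon G\to F$. For $\tau\in\Hom(K,F)$, put
\[ \Hom_\tau(K,G)=\{h\in\Hom(K,G)\mid c\circ h=\tau\}. \]
A homomorphism $h$ from a subgraph of $F$ to $G$ is \emph{colour-prescribed} if $c(h(v))=v$ for all $v$. For $F$ itself, these homomorphisms form the set $\Hom_\id(F,G)$. Given $z\colon V(F)\to\mathbb{Z}_{\geq0}$, the \emph{blow-up} $G^z$ has the vertices $(u,i)$ with $u\in V(G)$ and $1\leq i\leq z(c(u))$, two of them being adjacent when their first entries are adjacent in $G$. In particular, $z(v)=0$ deletes the colour class of $v$ and $z(v)=2$ doubles it.

\subsection{CFI Graphs}

The following lemma does not involve queries. We use the CFI construction~\cite{CFI92} in the form found in~\cite{Furer01,Roberson22}.

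\begin{lemma}\label{lem:cfi}
If $\tw(F)>k\geq0$, then there are $F$-coloured graphs $G_0$ and $G_1$ such that
\begin{itemize}
\item[(a)] $\Hom_\id(F,G_0)\neq\emptyset$ and $\Hom_\id(F,G_1)=\emptyset$, and
\item[(b)] $G_0^z\cong_k G_1^z$ for every $z\colon V(F)\to\mathbb{Z}_{\geq0}$.
\end{itemize}
\end{lemma}
\begin{proof}
For $W\subseteq V(F)$, the graph $\chi(F,W)$ has a vertex $(v,S)$ of colour $v$ for each $v\in V(F)$ and each $S\subseteq E(v)$ such that $|S|$ is odd if and only if $v\in W$. Vertices $(v,S)$ and $(v',S')$ are adjacent if $vv'\in E(F)$ and $vv'\notin S\sd S'$. So an element of $\Hom_\tau(K,\chi(F,W))$ is a choice of sets $S_u\subseteq E(\tau(u))$, for $u\in V(K)$, such that
\begin{itemize}
\item[(C1)] $|S_u|$ is odd if and only if $\tau(u)\in W$, and
\item[(C2)] $\tau(u)\tau(u')\notin S_u\sd S_{u'}$ for every edge $uu'$ of $K$.
\end{itemize}
This is a linear system over $\mathbb{F}_2$, and $W=\emptyset$ gives the associated homogeneous system. Take the bramble of Theorem~\ref{thm:duality}, and fix a member $R$ and a vertex $w\in R$. Let $G_0=\chi(F,\emptyset)$ and $G_1=\chi(F,\{w\})$.

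For (a), let $K=F$ and $\tau=\id$. The homogeneous system has the zero solution. For $W=\{w\}$, (C1) makes $\sum_u|S_u|$ odd. But (C2) puts each edge into none or two of the sets $S_u$, so there is no solution.

For (b), observe that
\[ |\Hom(K,G^z)|=\sum_{\tau\in\Hom(K,F)}|\Hom_\tau(K,G)|\prod_{u\in V(K)}z(\tau(u)) \]
for every $F$-coloured graph $G$. A solvable linear system has as many solutions as its homogeneous system. It therefore suffices to solve (C1) and (C2) for $W=\{w\}$, given any $K$ with $\tw(K)\leq k$ and any $\tau\in\Hom(K,F)$.

Take a tree decomposition of $K$ with bags $B_t$ of size at most $k+1$, and attach a root with an empty bag. For each node $t$, choose a member $R_t$ of the bramble disjoint from $\tau(B_t)$, and a vertex $w_t\in R_t$. At the root choose $R$ and $w$. Define edge sets $D_t\subseteq E(F)$ from the root downwards. At the root, $D_t=\emptyset$. If $t$ is a child of $s$, then $D_t=D_s\sd E(P)$, where $P$ is a path from $w_s$ to $w_t$ in $F[R_s\cup R_t]$. By induction, the vertices of odd degree in $D_t$ are those of $\{w\}\sd\{w_t\}$. Now put
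\[ S_u=D_t\cap E(\tau(u))\qquad\text{for any node $t$ with $u\in B_t$.} \]
The choice of $t$ does not matter: the bags containing $u$ form a subtree, and for adjacent nodes $s,t$ of this subtree the path $P$ avoids $\tau(u)$. Condition (C1) holds because $\tau(u)\neq w_t$. Condition (C2) holds because we may use the same node $t$ for $u$ and $u'$.
\end{proof}

\subsection{Doubling the Colours of Free Variables}

For the rest of Section~\ref{sec:lower}, fix a counting minimal query $(H,X)$, and let $\ell=|X|+1$ and $F=F_\ell(H,X)$. The \emph{colour-prescribed answers} in an $F$-coloured graph $(G,c)$ are the elements of
\[ \cpAns(G)=\{h|_X\mid h\in\Hom(H,G),\ \gamma\circ c\circ h=\id\}. \]
Each of them sends every $x\in X$ to a vertex of colour $x$, since $\gamma^{-1}(x)=\{x\}$. Let $\Aut(H,X)$ be the group of those permutations of $X$ that extend to automorphisms of $H$. For $A\subseteq X$, let $G^{+A}$ be the blow-up of $G$ that doubles the colour classes of the vertices in $A$.

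\begin{lemma}\label{lem:double}
For every $F$-coloured graph $(G,c)$,
\[ \sum_{A\subseteq X}(-1)^{|A|}\,|\Ans((H,X),G^{+A})|=(-1)^{|X|}\,|\Aut(H,X)|\cdot|\cpAns(G)|. \]
\end{lemma}
\begin{proof}
A map from $X$ to $G^{+A}$ is an answer exactly when its projection to $G$ is one. Suppose that an answer $a$ in $G$ sends $d_x$ variables to vertices of colour $x$, for $x\in X$. Then $a$ is the projection of $\prod_{x\in A}2^{d_x}$ maps, so it contributes $\prod_{x\in X}(1-2^{d_x})$ to the left-hand side. This vanishes unless every $d_x$ is positive. In that case every $d_x$ is $1$, the map $c\circ a$ permutes $X$, and the contribution is $(-1)^{|X|}$. Call such answers \emph{colourful}.

If $b\in\cpAns(G)$ and $\sigma\in\Aut(H,X)$, then $a=b\circ\sigma$ is a colourful answer. It determines $\sigma=c\circ a$, and hence $b$. Conversely, let $a=h|_X$ be colourful, where $h\in\Hom(H,G)$. By Lemma~\ref{lem:minimal}, $\alpha=\gamma\circ c\circ h$ is an automorphism. Then $b=(h\circ\alpha^{-1})|_X$ lies in $\cpAns(G)$, and $a=b\circ\alpha|_X$. So there are $|\Aut(H,X)|\cdot|\cpAns(G)|$ colourful answers.
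\end{proof}

\subsection{Deleting the Colours of Quantified Variables}

For $J\subseteq[m]\times[\ell]$, obtain $G_J$ from $G$ by deleting all vertices whose colour lies in a set $C_i^j$ with $(i,j)\notin J$. The remaining vertices keep their colours. The next identity is the key step.

\begin{lemma}\label{lem:ie}
For every $F$-coloured graph $(G,c)$,
\[ \sum_{J\subseteq[m]\times[\ell]}(-1)^{|J|}\,|\cpAns(G_J)|=(-1)^m\,\bigl|\{h|_X\mid h\in\Hom_\id(F,G)\}\bigr|. \]
\end{lemma}
\begin{proof}
Both sides count colour-prescribed homomorphisms $a\colon F[X]\to G$, with signs. Fix such an $a$. Let $L_i$ be the set of all $j\in[\ell]$ for which $a$ has a colour-prescribed extension to $F[X\cup C_i^j]$. There are no edges between different sets $C_i^j$, so $a$ is counted on the right if and only if $L_i=[\ell]$ for all $i$.

A homomorphism $h\colon H\to G$ with $\gamma\circ c\circ h=\id$ sends each $y\in C_i$ to a vertex of some colour $(y,j)$, and $j$ is constant on $C_i$ because $C_i$ is connected. Different components can be mapped independently. Writing $J_i=\{j\mid(i,j)\in J\}$, we conclude that $a\in\cpAns(G_J)$ if and only if $J_i\cap L_i\neq\emptyset$ for all $i$. So the contribution of $a$ to the left-hand side is
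\[ \prod_{i=1}^m\ \sum_{\substack{J_i\subseteq[\ell]\\ J_i\cap L_i\neq\emptyset}}(-1)^{|J_i|}
\;=\;\prod_{i=1}^m\Bigl(-\sum_{J_i\subseteq[\ell]\setminus L_i}(-1)^{|J_i|}\Bigr), \]
where we used $\sum_{J_i\subseteq[\ell]}(-1)^{|J_i|}=0$. This is $(-1)^m$ if $L_i=[\ell]$ for all $i$, and $0$ otherwise.
\end{proof}

\subsection{Completing the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Applying Lemma~\ref{lem:double} to each $G_J$, and then Lemma~\ref{lem:ie}, gives
\begin{multline}\label{eq:key}
\sum_{J\subseteq[m]\times[\ell]}\ \sum_{A\subseteq X}(-1)^{|A|+|J|}\,\bigl|\Ans\bigl((H,X),(G_J)^{+A}\bigr)\bigr|\\
=(-1)^{|X|+m}\,|\Aut(H,X)|\cdot\bigl|\{h|_X\mid h\in\Hom_\id(F,G)\}\bigr|
\end{multline}
for every $F$-coloured graph $G$. Here $(G_J)^{+A}$ is a blow-up $G^z$, where $z$ depends only on $A$ and $J$.

Let $0\leq k<\ew(H,X)$. By Lemma~\ref{lem:width} we have $\tw(F)>k$, so Lemma~\ref{lem:cfi} provides $G_0$ and $G_1$. By part~(a), the right-hand side of~\eqref{eq:key} is non-zero for $G_0$ and zero for $G_1$. Some term on the left must therefore differ, that is,
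\[ |\Ans((H,X),G_0^z)|\neq|\Ans((H,X),G_1^z)| \]
for some $z$. By part~(b), $G_0^z\cong_k G_1^z$. Hence the WL-dimension exceeds $k$.
\end{proof}

\section{The Main Theorem and a Consequence}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d$ be the WL-dimension of $(H,X)$. It is shared by all counting equivalent queries, so Theorem~\ref{thm:upper} gives $d\leq\sew(H,X)$. Let $(H',X')$ be any counting minimal query that is counting equivalent to $(H,X)$. By Theorem~\ref{thm:lower},
\[ d\leq\sew(H,X)\leq\ew(H',X')\leq d. \qedhere \]
\end{proof}

The last line also shows that every counting minimal representative attains the minimum in the definition of $\sew$. So the definition in Section~\ref{sec:intro-cq} agrees with the one through minimal representatives in~\cite[Section~2.2]{GGR24}.

\begin{corollary}
If $(H,X)$ is counting minimal and $H$ has components $H_1,\dots,H_r$, then the WL-dimension of $(H,X)$ is $\max_i\sew(H_i,X\cap V(H_i))$.
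\end{corollary}
\begin{proof}
The WL-dimension is $\ew(H,X)$, which is the largest extension width of a component. Answer counts multiply over components, so each component is counting minimal, and its extension width is its semantic extension width.
\end{proof}

This is the statement on disconnected queries announced in~\cite[Section~1.3]{GGR24}, with the added hypothesis of minimality, which cannot be omitted. Take a triangle of free variables together with a disjoint Petersen graph of quantified variables. The Petersen graph is $3$-colourable, so this query is counting equivalent to the triangle and has WL-dimension $2$. Yet its second component is a core of treewidth $4$, and so has semantic extension width $4$.

\end{document}
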